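\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Parameter estimation for fractional stochastic heat equations with an unknown dominant nonlinearity: efficiency and Berry-Ess\'een bounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} This work concerns the estimation of the coefficient of $(-\Delta)^\alpha$ in a stochastic equation on the torus $\TT^d$ which contains an unknown first order nonlinearity. The noise is $(-\Delta)^{-\gamma/2}dW$, the exponents $\alpha$ and $\gamma$ are known, and $N$ Fourier modes are observed continuously on a fixed time interval. For $\alpha\le1/2$ the nonlinearity is at least as strong as the term to be estimated.

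In the first part we construct, for every $\alpha>-d/4$, an estimator which has the rate of the maximum likelihood estimator of the linear equation and an asymptotically normal studentized error. For $\alpha>0$ its asymptotic variance is optimal. This holds for smooth local nonlinearities, and for active scalar terms built from a known finite list of multipliers, on the event that a classical solution exists. The noise must be regular enough ($\gamma>d+2$ suffices), and reaction terms are excluded when $\alpha=0$. The result covers the supercritical Burgers and quasi-geostrophic equations and the friction coefficient of the two-dimensional Euler equation.

In the second part the unknown term is transport by an adapted velocity field which is bounded in $\CC^s$, $s>1$. Put $s^*=\max(\gamma,1+d/2-\max(\alpha,0))$. For $s>s^*$ the minimax Berry-Ess\'een rate among rate-optimal studentized estimators is $N^{-(s-s^*)/d+o(1)}$. For $s<s^*$ no estimator has the linear rate.

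\section{Introduction}

We study the estimation of $\theta>0$ in the equation
\begin{equation}\label{SPDE}
dY_t+\big(\theta(-\Delta)^\alpha Y_t+F_t\big)\,dt=(-\Delta)^{-\gamma/2}dW_t,\qquad 0\le t\le T,
\end{equation}
on $\TT^d=(\R/2\pi\mathbb Z)^d$ with its normalized measure. Here $d\ge1$, $T>0$, $\gamma\ge0$ and $\alpha>-d/4$ are fixed and known, and $Y_0$ is deterministic. The drift $F$ is unknown and of first order, for instance $F=H(x,Y,\nabla Y)$. The process $W$ is a cylindrical Wiener process on the real space $L^2(\TT^d)$, for a filtration satisfying the usual conditions. The parameter $\theta$ ranges over a compact interval $\Theta\subset(0,\infty)$ with nonempty interior.

Let $\Lambda^r$ be the Fourier multiplier equal to $|k|^r$ for $k\neq0$ and to $0$ for $k=0$, and let $A=\Lambda^{2\alpha}$. Powers of $-\Delta$ are understood in this sense, so for $\alpha=0$ the parameter is a linear friction. Equation \eqref{SPDE} is understood mode by mode. For $k\ne0$ it reads
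\[
dy_k=-\big(\theta|k|^{2\alpha}y_k+F_k\big)\,dt+|k|^{-\gamma}dw_k .
\]
Let $P_K$ be the projection on the frequencies $0<|k|\le K$. We observe $(P_KY_t)_{t\le T}$ and let $K\to\infty$. The data consist of $N\sim v_dK^d$ real processes, where $v_d$ is the volume of the unit ball. With $\alpha_+=\max(\alpha,0)$, three exponents will be used throughout:
\begin{equation}\label{exponents}
\rho=\gamma+\alpha_+-\frac d2,\qquad s_0=1+\frac d2-\alpha_+=\gamma+1-\rho,\qquad \nu=\gamma+2\alpha-\rho>0 .
\end{equation}

Let $X$ be the solution with $F=0$ and $X_0=0$. Its modes are Ornstein-Uhlenbeck processes with variances
\[
q_k(t)=|k|^{-2\gamma}\int_0^te^{-2\theta u|k|^{2\alpha}}du\le C|k|^{-2\rho-d}.
\]
In this linear model the maximum likelihood estimator (MLE) and the Fisher information are
\[
-\frac{\int_0^T\langle\Lambda^{2\gamma}AP_KX_t,dX_t\rangle}{\int_0^T\|\Lambda^\gamma AP_KX_t\|_{L^2}^2\,dt},
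\qquad
\psi_K=\psi_K^\theta=\sum_{0<|k|\le K}|k|^{4\alpha+2\gamma}\int_0^Tq_k(t)\,dt\asymp K^{2\nu}.
\]
For $\alpha>0$ we have $\psi_K\sim\frac T{2\theta}K^{2\nu}\int_{|\xi|\le1}|\xi|^{2\alpha}d\xi$. For $\alpha<-d/4$ the information would stay bounded, which explains the range of $\alpha$.

The linear model is well understood. Asymptotic normality and efficiency of the MLE go back to Huebner and Rozovskii \cite{HR}. Discrete sampling is treated in \cite{CDK}, and Douissi and Alshahrani \cite{DA} study Berry-Ess\'een bounds in the Wasserstein distance.

Nonlinear equations were first considered by Cialenco and Glatt-Holtz \cite{CG}. General results are due to Pasemann and Stannat \cite{PS} for Fourier modes, and to Altmeyer, Cialenco and Pasemann \cite{ACP} for local measurements. These works show that $Y-X$ is smoother than $X$, which requires $F$ to be of lower order than the dissipation. For a first order term this means $\alpha>1/2$. The criterion of \cite{PS} for asymptotic normality of estimators computed from the observed modes alone then amounts to $\alpha>1+d/2$. Unknown linear transport terms are treated in \cite{ATW,ST}, for $\alpha=1$ and deterministic coefficients independent of time. We are not aware of an earlier consistency result for a first order nonlinearity with $\alpha\le1/2$.

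The purpose of this paper is to remove the condition on the orders. At each instant we make the score orthogonal to all the directions which a nonlinearity can produce through its low frequency coefficients. There are only $o(N)$ such directions. The main task is to show that removing them does not destroy the information, although $Y$ is not a perturbation of $X$. We do this with a law of large numbers on small cubes carried by the unknown flow.

Section 2 collects the tools. In Section 3 we define the estimator and prove a Berry-Ess\'een bound in total variation for drifts with adapted, uniformly bounded coefficients (Theorem \ref{main}). By localization we deduce a central limit theorem, without a rate, for nonlinear equations (Theorem \ref{nonlinear}). In Section 4 we show that the Berry-Ess\'een exponent and the regularity threshold are sharp over adapted velocity fields (Theorem \ref{lower}). The Appendix contains the Lagrangian estimates. We do not treat boundaries, discrete sampling or $T\to\infty$. For $\alpha\le0$ we obtain the optimal rate but make no claim about the optimal constant.

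Several ingredients have well known ancestors. Projecting a score off a nuisance space is the basic device of semiparametric theory \cite{BKRW}. Normalizing an instrument so that the error becomes Gaussian is the idea of the Cauchy estimator \cite{SS}. Our local Gram matrices are those of optical flow estimation \cite{LK}, and the use of Lagrangian coordinates on dyadic blocks follows \cite[Chapter 3]{BCD}. A lower bound with an adversarial lower order drift appears in \cite{ACP}. The production of a slow field as a product of fast ones is borrowed from convex integration \cite{MS}.

\section{Elements of paradifferential and Gaussian analysis}

We use the Littlewood-Paley blocks $\Delta_j$, $j\ge-1$, and the sums $S_j=\sum_{i<j}\Delta_i$ of \cite{BCD}. The space $\CC^r$ has the norm $\|u\|_r=\sup_j2^{jr}\|\Delta_ju\|_{L^\infty}$. The space of real trigonometric polynomials with frequencies $|k|\le\lambda$ is denoted by $\mathcal P_\lambda$. \textbf{Bernstein's inequalities} state that for $g\in\mathcal P_\lambda$ and $\lambda\ge1$,
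\[
\|\nabla g\|_{L^p}\le C\lambda\|g\|_{L^p},\qquad \|g\|_{L^\infty}\le C\lambda^{d/p}\|g\|_{L^p}.
\]

The \textbf{paraproduct} is $u\prec v=\sum_jS_{j-1}u\,\Delta_jv$. Its $j$th term has frequencies $|k|\asymp2^j$. By \cite[Section 2.8]{BCD},
\begin{equation}\label{para}
\begin{aligned}
\|u\prec v\|_r&\le C\|u\|_{L^\infty}\|v\|_r,\\
\|u\prec v\|_{r+r'}&\le C\|u\|_{r'}\|v\|_r&&(r'<0),\\
\|uv-u\prec v-v\prec u\|_{r+r'}&\le C\|u\|_{r'}\|v\|_r&&(r+r'>0).
\end{aligned}
\end{equation}
\textbf{Bony's paralinearization theorem} \cite{Bony} states that, for smooth $H$ and non-integer $r>0$, the map
\begin{equation}\label{bony}
w\mapsto H(\cdot,w)-\partial_wH(\cdot,w)\prec w
\end{equation}
sends bounded sets of $\CC^r$ to bounded sets of $\CC^{2r}$.

We use three Gaussian facts. By \textbf{hypercontractivity}, all $L^p(\Omega)$ norms are equivalent on polynomials of bounded degree in Gaussian variables \cite{NP}. The linear solution has the standard regularity
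\begin{equation}\label{regX}
\E\sup_{t\le T}\|X_t\|_r^p<\infty\qquad(r<\rho,\ p\ge1).
\end{equation}
Finally, let $B$ be a finite-dimensional Brownian motion and let $e$ be progressively measurable. The law of $B+\int_0^\cdot e_t\,dt$ has relative entropy at most $\frac12\E\int_0^T|e_t|^2dt$ with respect to the Wiener measure \cite{Le}. By Pinsker's inequality,
\begin{equation}\label{pinsker}
d_{TV}\Big(B+\int_0^\cdot e_t\,dt,\,B\Big)\le\frac12\Big(\E\int_0^T|e_t|^2dt\Big)^{1/2}.
\end{equation}

We write $d_{TV}$ and $d_W$ for the total variation and Wasserstein distances, and $Z$ for a standard normal variable. A symbol is \emph{admissible} if it belongs to $C_c^\infty(\R^d\setminus\{0\})$ and satisfies $m(-\xi)=\overline{m(\xi)}$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability at most $C_pK^{-p}$ for every $p$. Constants are uniform in $\theta\in\Theta$, in time, and over all drifts satisfying the stated bounds. Throughout, $K$ is large enough.

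\section{Berry-Ess\'een bounds for the projected estimator when $N$ is large}

\subsection{Drifts with adapted coefficients}

Fix known symbols $a_1=1,a_2,\dots,a_J$ which are smooth on $\R^d\setminus\{0\}$ and linearly independent over $\R$. Each is positively homogeneous of some degree $\le0$ and satisfies $a_j(-\xi)=\overline{a_j(\xi)}$. We set $a_j(0)=0$ for $j\ge2$. For local nonlinearities $J=1$ is enough. Let $Y$ be an adapted solution of \eqref{SPDE}, and consider the following assumptions.

\begin{itemize}
\item[(A1)] There are progressively measurable fields $b,c_j,f$ and constants $s>1$, $R>0$, $r_0<\rho$ such that $\|Y_0\|_\rho\le R$, $\sup_t\|Y_t\|_{r_0}<\infty$ a.s., and
\[
F_t=\sum_{i=1}^db^i_t\prec\partial_iY_t+\sum_{j=1}^Jc_{j,t}\prec a_j(D)Y_t+f_t,\qquad \|b_t\|_s+\sum_j\|c_{j,t}\|_{s-1}\le R .
\]
\item[(A2)] There are $\kappa\in(0,s-s_0]$ and constants $R_r$ such that
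\[
\|f_t\|_{\gamma+\kappa-(\rho-r)}\le R_r(1+\|Y_t\|_r)\qquad\text{for all } r\in[r_0,\rho).
\]
\item[(A3)] $\int c_{j,t}\,dx=0$ for $j\ge2$. Moreover, either $\int c_{1,t}\,dx=0$ (the \emph{conservative case}), or $\alpha\ne0$ and the mean of $c_1$ is free (the \emph{reactive case}).
\end{itemize}

The coefficients need no regularity in time and may depend on the past of $Y$. The estimator depends on which case of (A3) is assumed.

Fix $\eps\in(0,1)$ and put $L=K^{1-\eps}$. Let $\Pi$ be the projection on the frequencies $\sqrt{KL}\le|k|\le K-L$. Define
\[
V_t=\Big\{\Pi\Lambda^\gamma\Big(v\cdot\nabla Y_t+\sum_jg_j\,a_j(D)Y_t\Big):\ v\in\mathcal P_L^d,\ g_j\in\mathcal P_L\Big\},
\]
where the $g_j$ have mean zero, except for $g_1$ in the reactive case. This space depends only on $P_KY_t$, and its dimension is $O(L^d)=o(N)$.

Write the component of $\Pi\Lambda^\gamma AY_t$ orthogonal to $V_t$ as $\sigma_tz_t$, with $\sigma_t\ge0$ and $\|z_t\|_{L^2}=1$. If $\sigma_t=0$, let $z_t$ be a measurably chosen unit vector in the range of $\Pi$ which is orthogonal to $V_t$. The \emph{projected estimator} and its observed information are
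\begin{equation}\label{estimator}
\hat\theta_K=-\frac{\int_0^T\langle\Lambda^\gamma z_t,dY_t\rangle}{\int_0^T\sigma_t\,dt},\qquad \hat I_K=\frac1T\Big(\int_0^T\sigma_t\,dt\Big)^2,
\end{equation}
with $\hat\theta_K=0$ if $\hat I_K=0$. For $\alpha>0$ we put
\[
\Upsilon=1\ \text{ in the conservative case},\qquad \Upsilon=\min(1,4\alpha^2/d^2)\ \text{ in the reactive case}.
\]

\begin{theorem}\label{main}
Suppose that $\alpha>-d/4$ and that (A1)--(A3) hold.
\begin{enumerate}
\item[(i)] There is $C_0=C_0(d,\alpha,s,\kappa)$ such that
\[
(d_{TV}+d_W)\Big(\sqrt{\hat I_K}\,(\theta-\hat\theta_K),Z\Big)\le CK^{-\kappa+C_0\eps}.
\]
\item[(ii)] If $\alpha>0$, then $\hat I_K/\psi_K\to\Upsilon$ in $L^1(\Omega)$.
\item[(iii)] If $\alpha\le0$, then $\psi_K/\hat I_K$ is bounded in probability as $K\to\infty$.
\end{enumerate}
Consequently, if $C_0\eps<\kappa$, then $\hat\theta_K-\theta=O_\PP(\psi_K^{-1/2})$, and for $\alpha>0$
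\[
\sqrt{\Upsilon\psi_K}\,(\theta-\hat\theta_K)\overset{law}{\longrightarrow}\mathcal N(0,1).
\]
\end{theorem}

The variance is optimal. In the conservative case it is the information bound of the submodel $F=0$. In the reactive case it is the bound of the linear submodel $F=\mu Y$ with an unknown constant $\mu$, at $\mu=0$. Indeed, up to a common factor the Fisher matrix of that submodel has the entries $\sum|k|^{2\alpha}$, $\sum1$ and $\sum|k|^{-2\alpha}$, asymptotically, and its Schur complement is equivalent to $\Upsilon\psi_K$. So an arbitrary reactive drift costs exactly as much as one unknown constant.

The proof rests on two lemmas. Let $\Phi_t$ be the flow of $b$, defined by $\partial_t\Phi_t=b_t\circ\Phi_t$ and $\Phi_0=\mathrm{id}$. It is adapted, and since $s>1$ it is bi-Lipschitz with a deterministic constant. Its Jacobian $\mathcal J_t$ is bounded above and below, and is uniformly H\"older continuous with some exponent $\eta_0>0$. We partition $\TT^d$ into equal cubes $Q$ of side $\ell\asymp(KL)^{-1/2}$, so that
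\[
K\ell\asymp K^{\eps/2},\qquad L\ell\asymp K^{-\eps/2}.
\]

\begin{lemma}\label{LLN}
Let $m$ be a vector of admissible symbols, let $\eta,t_0>0$ and $t\in[t_0,T]$. Put
\[
U=K^\rho m(D/K)Y_t,\qquad \mathsf M_Q=\frac1{|Q|}\int_Q(UU^\top)\circ\Phi_t\,dx .
\]
\begin{enumerate}
\item[(a)] If $\alpha>0$, then $\max_Q|\mathsf M_Q-\Gamma|\le\eta$ w.o.p., where
\[
\Gamma=\frac1{2\theta}\int_{\R^d}mm^*\,|\xi|^{-2\gamma-2\alpha}d\xi .
\]
\item[(b)] Let $\alpha\le0$, and let the components of $m$ be linearly independent over $\R$. There are random variables $\mathcal E_Q\ge0$, which vanish if $b=c_j=f=0$, such that $\E\sum_Q|Q|\mathcal E_Q\le C$ and, w.o.p.,
\[
\mathcal E_Q\le K^\eta\quad\text{and}\quad \mathsf M_Q\ge c\,(1+\mathcal E_Q)^{-1}\,\mathrm{Id}\qquad\text{for all }Q.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $t_1<t$. Apply Lemma \ref{lagrange} of the Appendix with $\lambda=K$ and multiply by $K^\rho$. The three terms of \eqref{lagr} give
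\[
U\circ\Phi_t=U^{\rm old}+U^{\rm new}+U^{\rm rem}.
\]
For $t_1\le u\le t$, let $\mathcal Z_u$ be $U^{\rm old}$ plus the stochastic integral which defines $U^{\rm new}$, stopped at time $u$. For each $x$ this is a martingale in $u$. Since $|e^{\ii k\cdot\Phi_u(x)}|=1$, its bracket is deterministic, and at $u=t$ it equals
\[
\Gamma_K(t-t_1)=K^{2\rho}\sum_k(mm^*)(k/K)\,q_k(t-t_1)=O(1).
\]
Together with Lemma \ref{regularity}, this gives $\|\mathcal Z_u(x)\|_{L^p(\Omega)}\le C_pK^{\eps/8}$. By It\^o's formula,
\begin{equation}\label{ito}
\frac1{|Q|}\int_Q\mathcal Z_t\mathcal Z_t^\top dx=\frac1{|Q|}\int_QU^{\rm old}(U^{\rm old})^\top dx+\Gamma_K(t-t_1)+E_Q .
\end{equation}
By the stochastic Fubini theorem and a change of variables, each entry of $E_Q$ is the sum of two integrals of the form
\[
K^\rho\int_{t_1}^t\big\langle h_u,\,m_j(D/K)e^{-\theta(t-u)A}\Lambda^{-\gamma}dW_u\big\rangle,\qquad
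h_u=\frac1{|Q|}\Big(\frac{\mathbf 1_Q\mathcal Z^i_u}{\mathcal J_u}\Big)\circ\Phi_u^{-1}.
\]
We have $\|h_u\|_{L^2}^2\le C|Q|^{-2}\int_Q|\mathcal Z_u|^2dx$ and $K^{2\rho-2\gamma}\int_0^Te^{-cuK^{2\alpha}}du\le CK^{-d}$. The Burkholder and Minkowski inequalities therefore give
\[
\|E_Q\|_{L^p(\Omega)}\le C_pK^{\eps/8}(K\ell)^{-d/2}\le C_pK^{-\eps/8}.
\]
There are polynomially many cubes, so $\max_Q|E_Q|\le K^{-\eps/16}$ w.o.p.

(a) Take $t_1=0$. Then $\|U^{\rm old}\|_{L^\infty}\le Ce^{-ct_0K^{2\alpha}}$, and $\Gamma_K(t)\to\Gamma$ by convergence of Riemann sums. By \eqref{comm},
\[
\|U^{\rm rem}\|_{L^\infty}\le CK^{-\alpha}\sup_u\big(\|Y_u\|_{\rho-\alpha}+\|f_u\|_\gamma\big).
\]
By Lemma \ref{regularity} this is at most $K^{-\alpha/2}$ w.o.p. The claim follows from \eqref{ito}.

(b) We may assume $\eta<\eps/32$. With $\mathcal R$ as in Lemma \ref{lagrange}, put
\[
\mathcal E_Q=\frac1{|Q|}\int_0^t\int_Q\big|K^\rho\mathcal R_{t-u,u}\circ\Phi_u\big|^4dx\,du .
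\]
Use \eqref{comm} and Lemma \ref{regularity}, and recall that $\gamma>\rho$ here. The case $p=4$ gives $\E\sum|Q|\mathcal E_Q\le C$. The case $p=\infty$ gives $\max_Q\mathcal E_Q\le K^\eta$ w.o.p.

Since $\alpha\le0$, we have $q_k(\tau)\ge c\tau|k|^{-2\gamma}$ for $\tau\le T$. Linear independence then gives $\Gamma_K(\tau)\ge2c_1\tau\,\mathrm{Id}$ for some $c_1>0$. Apply \eqref{ito} with $t_1=t-\tau$, simultaneously for the $O(\log K)$ values $\tau=2^{-i}t_0\ge K^{-\eps/32}$. Discard the nonnegative term in $U^{\rm old}$, and bound $U^{\rm rem}$ by H\"older's inequality. W.o.p., for all $Q$, all these $\tau$ and all unit vectors $g$,
\[
(g^\top\mathsf M_Qg)^{1/2}\ge(c_1\tau)^{1/2}-\tau^{3/4}\mathcal E_Q^{1/4}.
\]
On each cube choose $\tau$ comparable to a small constant times $(1+\mathcal E_Q)^{-1}$. This value is allowed because $\mathcal E_Q\le K^\eta$.
\end{proof}

\begin{lemma}\label{information}
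\begin{enumerate}
\item[(a)] If $\alpha>0$, then $\hat I_K\ge(\Upsilon-\eta)\psi_K$ w.o.p.\ for every $\eta>0$, and $\limsup\E\hat I_K/\psi_K\le\Upsilon$.
\item[(b)] If $\alpha\le0$, then $\hat I_K>0$ w.o.p., and $\psi_K/\hat I_K$ is bounded in probability. If moreover $F=0$, then $\hat I_K\ge c\psi_K$ w.o.p., with $c>0$ independent of $\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to the matrices $\mathsf M_Q$.}
Let $p_0=|\xi|^{2\alpha}$, and let $p_1,\dots,p_n$ be the symbols $\ii\xi_1,\dots,\ii\xi_d,a_1,\dots,a_J$. By homogeneity,
\[
\sigma_t=K^{2\alpha}\inf_g\Big\|\Pi\Lambda^\gamma\sum_ig_i\,p_i(D/K)Y_t\Big\|_{L^2}.
\]
The infimum is over $g_i\in\mathcal P_L$ with $g_0=1$ and with the constraints on the means which define $V_t$.

The $p_i$ are linearly independent unless $\alpha\le0$ and $p_0=\sum_j\beta_ja_j$. In that case we remove $p_0$ from the list and add $\beta_j$ to the coefficient of $a_j$. Only symbols of degree $2\alpha$ occur in this sum, and by (A3) their coefficients had mean zero. So in all cases we may assume that the $p_i$ are independent and that the mean $\bar g$ of $g$ satisfies $|\bar g|\ge c>0$.

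Let $\chi\neq0$ be a radial smooth function with values in $[0,1]$ and compact support in $\{0<|\xi|<1\}$. Put $\phi=\chi|\xi|^\gamma$ and $m_i=\phi p_i$. Being homogeneous, the $p_i$ remain independent on any annulus, so the $m_i$ are independent. For large $K$ we have $\|\Pi\Lambda^\gamma w\|_{L^2}\ge K^\gamma\|\phi(D/K)w\|_{L^2}$.

For $g_i\in\mathcal P_L$, only frequencies $|k|\asymp K$ of $w$ contribute to the commutator $[\phi(D/K),g_i]w$. So $w$ may be replaced by a smooth localization $\tilde w$ to these frequencies. Writing $\phi(D/K)$ as a convolution, we get
\[
\|[\phi(D/K),g_i]\tilde w\|_{L^2}\le CK^{-1}\|\nabla g_i\|_{L^2}\|\tilde w\|_{L^\infty}\le CK^{-\eps}\|g_i\|_{L^2}\|\tilde w\|_{L^\infty}.
\]
By Lemma \ref{regularity}, for each $\eta>0$ the variables $\|U\|_{L^\infty}$ and $K^\rho\|\tilde w\|_{L^\infty}$, with $w=p_i(D/K)Y_t$, are at most $K^\eta$ w.o.p.

Next put $G=\sqrt{\mathcal J_t}\,g\circ\Phi_t$, so that $\|g\cdot U\|_{L^2}=\|G\cdot(U\circ\Phi_t)\|_{L^2}$. Let $G^\flat$ be equal on each cube $Q$ to the average $G_Q$ of $G$. The inequalities of Poincar\'e and Bernstein and the H\"older continuity of $\mathcal J_t$ give
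\[
\|G-G^\flat\|_{L^2}\le C(L\ell+\ell^{\eta_0})\|g\|_{L^2}.
\]
Hence there is $\eps_1>0$ such that $\|G-G^\flat\|_{L^2}\le K^{-\eps_1}\|g\|_{L^2}$ and, w.o.p.,
\begin{equation}\label{reduction}
\sigma_t\ge K^\nu\inf_g\Big\{\Big(\sum_Q|Q|\,G_Q^\top\mathsf M_QG_Q\Big)^{1/2}-K^{-\eps_1}\|g\|_{L^2}\Big\}.
\end{equation}

\emph{Step 2: lower bound for $\alpha>0$.}
The matrix $\Gamma$ is positive definite, and $\int G^\top\Gamma G=\int g^\top\Gamma g$. Let $t\ge t_0$ and $\eta>0$. By Lemma \ref{LLN}(a) and Jensen's inequality, w.o.p.\ the expression in braces is at least
\[
(1-\eta)\Big(\int g^\top\Gamma g\,dx\Big)^{1/2}\ge(1-\eta)(\bar g^\top\Gamma\bar g)^{1/2}\qquad\text{for all }g.
\]
Let $\beta$ be the mean of the coefficient of $a_1$, so that $\beta=0$ in the conservative case. The symbols $\ii\xi_i$ are imaginary, and the coefficients of $a_2,\dots,a_J$ have mean zero. Therefore
\[
\bar g^\top\Gamma\bar g\ge\frac1{2\theta}\int\chi^2\,(|\xi|^{2\alpha}+\beta)^2\,|\xi|^{-2\alpha}d\xi .
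\]
In the reactive case the minimum of the integral over $\beta$ is
\[
\int\chi^2|\xi|^{2\alpha}-\Big(\int\chi^2\Big)^2\Big/\int\chi^2|\xi|^{-2\alpha}.
\]
Let $\chi$ increase to the indicator of the unit ball. In both cases the lower bound for the integral tends to $\Upsilon\int_{|\xi|\le1}|\xi|^{2\alpha}$. For $2\alpha<d$ this follows from $1-(d+2\alpha)(d-2\alpha)/d^2=4\alpha^2/d^2$, and for $2\alpha\ge d$ the denominator diverges.

Thus for every $\eta>0$ and $t\ge t_0$ we have $\sigma_t^2\ge(\Upsilon-\eta)\psi_K/T$ w.o.p. By Fubini's theorem and Markov's inequality, w.o.p.\ this holds outside a set of times of measure $2t_0$. Since $t_0$ is arbitrary, the first claim of (a) follows.

\emph{Step 3: upper bound for $\alpha>0$.}
Let $\beta$ minimize $\int_{|\xi|\le1}(|\xi|^{2\alpha}+\beta)^2|\xi|^{-2\alpha}$ if the case is reactive and $2\alpha<d$. Otherwise let $\beta=0$. Then
\[
\hat I_K\le\int_0^T\|\Pi\Lambda^\gamma(A+\beta K^{2\alpha})Y_t\|_{L^2}^2\,dt .
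\]
By \eqref{sharp}, the frequencies $|k|\le\eta K$ and the times $t\le\eta$ contribute at most $C\eta^{c}K^{2\nu}$ to the expectation, for some $c>0$.

The rest is at most $K^{2\nu}\int_\eta^T\|U\|_{L^2}^2dt$, where $U$ corresponds to the scalar symbol $m=\tilde\chi|\xi|^\gamma(|\xi|^{2\alpha}+\beta)$. Here $\tilde\chi$ is a smooth cutoff equal to $1$ on $\{\eta\le|\xi|\le1\}$ and supported in $\{\eta/2\le|\xi|\le1+\eta\}$. The Jacobian is almost constant on cubes and has integral $1$. So Lemma \ref{LLN}(a) shows that $\|U\|_{L^2}^2$ is arbitrarily close to $\Gamma$ w.o.p. The exceptional event is negligible in expectation by Lemma \ref{regularity}. Letting $\eta\to0$ completes the proof of (a).

\emph{Step 4: the case $\alpha\le0$.}
Let $t\ge T/2$ and use Lemma \ref{LLN}(b) with $\eta<\eps_1$. Put
\[
\mathcal E=\sum_Q|Q|\mathcal E_Q,\qquad \Sigma^2=\sum_Q\frac{|Q|\,|G_Q|^2}{1+\mathcal E_Q}.
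\]
W.o.p.\ we have $\Sigma\ge cK^{-\eta/2}\|g\|_{L^2}$ for all $g$. So the error term in \eqref{reduction} is $o(\Sigma)$, and the expression in braces is at least $c\Sigma$. By the Cauchy-Schwarz inequality,
\[
c\le|\bar g|\le C\|G\|_{L^1}\le C\|G^\flat\|_{L^1}+CK^{-\eps_1}\|g\|_{L^2}\le C(1+\mathcal E)^{1/2}\,\Sigma .
\]
Hence $\sigma_t^2\ge cK^{2\nu}/(1+\mathcal E)$ w.o.p. Recall that $\E\mathcal E\le C$, and that $\mathcal E=0$ if $F=0$. The parameter $\eps$ has affected only error terms, and not the constant $c$. Integration in time, as in Step 2, gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Statements (ii) and (iii) follow from Lemma \ref{information}. We prove (i). By L\'evy's theorem, $B_t=\int_0^t\langle z_u,dW_u\rangle$ is a standard Brownian motion. Since $\langle z_t,\Lambda^\gamma AY_t\rangle=\sigma_t$, on the event $\{\hat I_K>0\}$ we have
\begin{equation}\label{pivot}
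\sqrt{\hat I_K}\,(\theta-\hat\theta_K)=\frac1{\sqrt T}\Big(B_T-\int_0^Te_t\,dt\Big),\qquad e_t=\langle z_t,\Pi\Lambda^\gamma F_t\rangle .
\end{equation}
This event holds w.o.p.

Let $i$ be the largest index such that $S_i$ maps into $\mathcal P_L$, and put $b^L=S_ib$, $c_j^L=S_ic_j$. Then $c_j^L$ has the same mean as $c_j$, and
\[
\|b-b^L\|_{L^\infty}\le CL^{-s},\qquad \|c_j-c_j^L\|_{L^\infty}\le CL^{1-s}.
\]
For $g\in\mathcal P_L$, the difference $gw-g\prec w$ has frequencies $O(L)$, so it is annihilated by $\Pi$. The contributions of $b^L$ and $c_j^L$ to $\Pi\Lambda^\gamma F_t$ therefore lie in $V_t$, and they are orthogonal to $z_t$.

Choose $r\in[r_0,\rho)$ with $\rho-r\le\eps$. By \eqref{para} and (A2), the remaining terms give
\[
|e_t|\le C(1+\|Y_t\|_r)\sum_{L\le2^j\le CK}\Big(L^{-s}2^{j(\gamma+1-r)}+L^{1-s}2^{j(\gamma-r)}+2^{j(\rho-r-\kappa)}\Big).
\]
Since $\gamma+1-\rho=s_0\le s-\kappa$, the sum is at most $CK^{-\kappa+C_0\eps}$. By Lemma \ref{regularity},
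\begin{equation}\label{bias}
\Big(\E\int_0^Te_t^2\,dt\Big)^{1/2}\le CK^{-\kappa+C_0\eps}.
\end{equation}
The bound in $d_W$ follows from \eqref{pivot} and \eqref{bias}. The bound in $d_{TV}$ follows from these and \eqref{pinsker}.
\end{proof}

\subsection{Nonlinear equations}

We now consider
\begin{equation}\label{NL}
F=H(x,Y,\nabla Y)+\mathbf u\cdot\nabla Y,\qquad \mathbf u=\sum_{j=1}^J\mu_j\,a_j(D)Y,
\end{equation}
where the smooth function $H$ and the vectors $\mu_j\in\R^d$ are unknown. We call $F$ conservative if
\[
H=\operatorname{div}[\mathbf h(x,Y)]+H_0(x,\nabla Y)
\]
with smooth $\mathbf h$ and $H_0$. Otherwise we use the reactive version of \eqref{estimator}.

\begin{theorem}\label{nonlinear}
Suppose that $\alpha>-d/4$, that $Y_0\in\CC^\rho$, and that $\gamma>s_0+\max(1,s_0)$, which is true whenever $\gamma>d+2$. If $\alpha=0$, suppose that $F$ is conservative. Let $Y$ solve \eqref{SPDE}, \eqref{NL} up to a stopping time $\tau$ of the filtration of $W$, with $\PP(\tau>T)>0$. Assume that $Y$ is adapted to this filtration and that its paths on $[0,\tau)$ are locally bounded in $\CC^{r_1}$ for some $r_1>2$.

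If $\eps$ is small enough, depending only on $d,\alpha,\gamma$, then under $\PP(\,\cdot\mid\tau>T)$
\[
\sqrt{\hat I_K}\,(\theta-\hat\theta_K)\overset{law}{\longrightarrow}\mathcal N(0,1).
\]
Under the same measure, $\hat I_K/\psi_K\to\Upsilon$ in probability if $\alpha>0$, and $\psi_K/\hat I_K$ is bounded in probability if $\alpha\le0$.
\end{theorem}

\begin{proof}
Let $r>2$ be non-integer and let $Y_t$ range over a bounded set of $\CC^r$. Write $H=H(x,y,p)$. By \eqref{para} and \eqref{bony}, $F_t$ has the form required in (A1), with
\[
b=\partial_pH+\mathbf u,\qquad c_1=\partial_yH+\mu_1\cdot\nabla Y,\qquad c_j=\mu_j\cdot\nabla Y\quad(j\ge2).
\]
These coefficients are bounded in $\CC^{r-1}$, and $f$ is bounded in $\CC^{2r-2}$. If $F$ is conservative, then $\partial_yH=\operatorname{div}[\partial_y\mathbf h(x,Y)]$ has mean zero. So (A3) holds.

Let $\tau_{r,M}$ be the minimum of $\tau$ and the first time at which $\|Y_t\|_r>M$. Let $Y^{r,M}$ solve \eqref{SPDE} with the drift $F_t\mathbf 1_{\{t<\tau_{r,M}\}}$. It agrees with $Y$ before $\tau_{r,M}$. If $\|Y_t\|_r$ is allowed in the sense above, it satisfies (A1) with $s=r-1$.

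We may assume that $r_1$ is non-integer and $r_1<\rho$, since $\rho>2$. Apply \eqref{gain} repeatedly to $Y^{r_1,M}$. Boundedness of its paths in $\CC^r$, with $r\ge r_1$, implies that $f$ is bounded in $\CC^{2r-2}$. So each application gains at least $r_1-2$ derivatives, up to the limit $\rho$. Hence, on $\{\tau>T\}$, we have $\sup_{t\le T}\|Y_t\|_r<\infty$ for every $r<\rho$.

Now $\rho-1=\gamma-s_0$. By the assumption on $\gamma$ we can fix a non-integer $r<\rho$ with
\[
r-1>\max(1,s_0),\qquad 2r-2>\gamma .
\]
Then $Y^{r,M}$ satisfies (A1)--(A3) with $s=r-1$ and $\kappa=\min(s-s_0,2r-2-\gamma)$. Take $\eps<\kappa/C_0$. The events $\Omega_M=\{\tau_{r,M}>T\}$ increase to $\{\tau>T\}$. On $\Omega_M$ the statistics \eqref{estimator} of $Y$ and of $Y^{r,M}$ coincide. This gives the assertions about $\hat I_K$.

By \eqref{pivot} and \eqref{bias}, the studentized error of $Y^{r,M}$ is $B_T/\sqrt T+o_\PP(1)$. The vector $z_t$ has no frequencies below $\sqrt{KL}$. So, by L\'evy's theorem, $B$ is independent of $(w_k)_{|k|<\sqrt{KL}}$. The event $\Omega_M$ can be approximated by events which depend on finitely many $w_k$. Therefore
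\[
\PP\big(\Omega_M\cap\{B_T\le x\sqrt T\}\big)\to\PP(\Omega_M)\,\PP(Z\le x)\qquad(x\in\R).
\]
It remains to let $M\to\infty$.
\end{proof}

For $\gamma>d+2$, local solutions of this kind are provided by the classical energy method in $H^m$ with $d/2+2<m<\gamma-d/2$. The conditioning disappears when classical solutions are global. For the two-dimensional Euler equation, with or without fractional dissipation, see \cite{GV,CGV}.

\begin{example}
Let $\alpha>0$ and $\gamma>d+2$. The following nonlinearities are conservative:
\begin{itemize}
\item the Burgers term $Y\partial_xY$ and the Hamilton-Jacobi term $|\nabla Y|^2$;
\item the surface quasi-geostrophic term, with $\mathbf u=\nabla^\perp\Lambda^{-1}Y$;
\item the Navier-Stokes term in vorticity form, with $\mathbf u=\nabla^\perp\Delta^{-1}Y$.
\end{itemize}
In the last two cases $d=2$, and the two components of the symbol of $\mathbf u$ are included among the $a_j$. However small $\alpha$ is, conditionally on $\{\tau>T\}$,
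\[
N^{\frac12+\frac\alpha d}\,(\theta-\hat\theta_K)\overset{law}{\longrightarrow}\mathcal N\Big(0,\frac{(2+4\alpha/d)\,\theta\,v_d^{2\alpha/d}}T\Big).
\]
This is the limit law of the MLE in the linear equation.
\end{example}

\begin{example}
Let $d=2$, $\alpha=0$, $\gamma>4$ and $\mathbf u=\nabla^\perp\Delta^{-1}Y$. Then \eqref{SPDE} is the Euler equation with Ekman friction $\theta$, which has no smoothing at all. The friction is estimated from one path on $[0,T]$ at the rate $N^{-1/2}$. The intervals $\hat\theta_K\pm x\hat I_K^{-1/2}$ have asymptotic coverage $\PP(|Z|\le x)$.
\end{example}

\section{Optimality of the Berry-Ess\'een exponent}

Fix $s>1$ and $R>0$, and put $s^*=\max(\gamma,s_0)$. Let $\mathcal T_s$ be the set of models $\PP_{\theta,b}$ in which
\[
Y_0=0,\qquad F=b\cdot\nabla Y,\qquad \|b_t\|_s\le R,\qquad \theta\in\Theta,
\]
the field $b$ is progressively measurable, and the paths of $Y$ are bounded in $\CC^r$ for every $r<\rho$. If $s\le s_0$ we also ask that $b$ be smooth in $x$, so that the product is defined. For statistics $\tilde\theta$ and $\tilde I\ge0$ based on $P_KY$, and a constant $c_*>0$, put
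\[
\mathcal B_K(\tilde\theta,\tilde I)=\sup_{\mathcal T_s}d_{TV}\big(\sqrt{\tilde I}\,(\theta-\tilde\theta),Z\big)+\sup_{\theta\in\Theta}\PP_{\theta,0}\big(\tilde I<c_*\psi_K^\theta\big).
\]
The second term requires the procedure to have the optimal rate in the linear model. Without it, one could improve the normal approximation by discarding data.

\begin{theorem}\label{lower}
Suppose that $\alpha>-d/4$ and $s>1$.
\begin{enumerate}
\item[(i)] If $s>s^*$, then for every sufficiently small $c_*>0$,
\[
\inf_{\tilde\theta,\tilde I}\mathcal B_K(\tilde\theta,\tilde I)=K^{-(s-s^*)+o(1)}.
\]
The lower bound holds for every $c_*>0$, and also for the Kolmogorov distance.
\item[(ii)] If $s<s^*$, then for every $M>0$,
\[
\liminf_{K\to\infty}\ \inf_{\tilde\theta}\ \sup_{\mathcal T_s}\ \PP_{\theta,b}\Big(\sqrt{\psi_K^\theta}\,|\tilde\theta-\theta|\ge M\Big)\ge\frac12 .
\]
\end{enumerate}
\end{theorem}

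The lower bounds use velocity fields which depend on the driving noise. We make no claim about deterministic fields, or about the endpoint $s=s^*$.

\subsection{A velocity field which imitates dissipation}

\begin{lemma}\label{mimic}
Let $\theta$ be interior to $\Theta$, let $\eta,h_0>0$, and let $0<2\eps'<\min(s-1,\nu)$. For large $K$ and
\[
0<h\le\min(h_0,K^{s^*-s-2\eps'}),\qquad \delta=h/\sqrt{\psi_K^\theta},
\]
there is a model $\PP_{\theta,b}\in\mathcal T_s$ such that the laws of $P_KY$ under $\PP_{\theta,b}$ and $\PP_{\theta+\delta,0}$ are at total variation distance at most $\eta h$.
\end{lemma}

\begin{proof}
Write $[\![w]\!]=(\E\int_0^T\|w_t\|_{L^2}^2dt)^{1/2}$. Let $X$ be the linear solution with parameter $\theta$.

\emph{Step 1: the Gaussian construction.}
Put $\mathsf S_t=\mathbf 1_{\{t\ge\eta_1\}}A(P_K-P_{\eta_1K})X_t$. Since $|k|^{4\alpha+2\gamma}q_k\le C|k|^{2\nu-d}$, we can fix $\eta_1>0$ so small that
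\[
[\![\Lambda^\gamma(AP_KX-\mathsf S)]\!]\le\tfrac\eta4\sqrt{\psi_K}.
\]
From now on constants may depend on $\eta_1$, and $t\ge\eta_1$. Thus $q_k(t)\asymp|k|^{-2\rho-d}$ and $\E\,\mathsf S_t(x)^2\le CK^{-2\gamma}\psi_K$.

For each $\eta_2>0$ we construct fields $\omega_t$ and $\zeta_t$ with the following properties. The field $\omega_t$ has frequencies $O(K)$ and is a polynomial of bounded degree in $X_t$. Moreover
\begin{equation}\label{omega}
\begin{gathered}
P_K(\mathsf S_t\,\omega_t\,\partial_1X_t-\mathsf S_t)=P_K(\mathsf S_t\zeta_t),\\
\|\zeta_t(x)\|_{L^4(\Omega)}\le\eta_2,\qquad \E\,\omega_t(x)^2\le C_{\eta_2}K^{2(\gamma-s^*)}.
\end{gathered}
\end{equation}

Suppose first that $\rho\le1$, so that $\gamma-s^*=\rho-1$. For a constant $M\ge4$ put
\[
\xi=\partial_1(P_{2MK}-P_{MK})X_t,\qquad \omega_t=\xi/\E\xi(0)^2 .
\]
Here $\E\xi(0)^2\asymp(MK)^{2-2\rho}$. Let $\zeta_t$ be the part of $\omega_t\partial_1X_t-1$ with frequencies $|k|\le2K$. It is centered and belongs to the second Wiener chaos. It involves $O((MK)^dK^d)$ pairs of modes, and each pair contributes $O((MK)^{-2d})$ to its variance. The variance is thus $O(M^{-d})$. By hypercontractivity, \eqref{omega} holds for large $M$.

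Suppose next that $\rho>1$, so that $s^*=\gamma$. Polynomials are dense in $L^4(z^4e^{-z^2/2}dz)$, and this space contains $1/z$. So there is a polynomial $\mathsf p$ with $\|Z\mathsf p(Z)-1\|_{L^4}\le\eta_2/2$. Put
\[
\xi=\partial_1P_nX_t,\qquad \varsigma^2=\E\xi(0)^2\ge c,\qquad \omega_t=\varsigma^{-1}\mathsf p(\xi/\varsigma),\qquad \zeta_t=\omega_t\partial_1X_t-1 .
\]
Since $\rho>1$, the $L^4(\Omega)$ norm of $\omega_t(\partial_1X_t-\xi)(x)$ tends to $0$ as $n\to\infty$, uniformly in $t$. So \eqref{omega} holds for a large fixed $n$.

Put $\beta_t=\mathsf S_t\omega_t$, with $\beta_t=0$ for $t<\eta_1$. By \eqref{omega}, hypercontractivity and Bernstein's inequality,
\[
\|\beta_t\|_{L^\infty}\le K^{\eps'-s^*}\sqrt{\psi_K}\qquad\text{w.o.p.}
\]
Replace $\beta_t$ by $0$ whenever this bound fails. This changes $[\![\Lambda^\gamma P_K(\beta\partial_1X)]\!]$ by $o(1)$. By H\"older's inequality, $[\![\Lambda^\gamma P_K(\mathsf S\zeta)]\!]\le C\eta_2\sqrt{\psi_K}$, where $C$ does not depend on $\eta_2$. For small $\eta_2$ and large $K$ we obtain
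\begin{equation}\label{approx}
[\![\Lambda^\gamma P_K(AX-\beta\,\partial_1X)]\!]\le\eta\sqrt{\psi_K}.
\end{equation}

\emph{Step 2: the true solution.}
Let $b=(\delta\beta,0,\dots,0)$. This field is adapted, has frequencies $O(K)$, and satisfies
\[
\|b_t\|_{L^\infty}\le\mathsf b:=hK^{\eps'-s^*}\le K^{-s-\eps'}.
\]
Hence $\|b_t\|_s\le R$ for large $K$. Since $b$ is smooth in $x$, the linear equation
\[
\partial_t\tilde Y+\theta A\tilde Y+b\cdot\nabla\tilde Y=-b\cdot\nabla X,\qquad \tilde Y_0=0,
\]
has a unique solution with paths bounded in a Sobolev space, by the usual energy estimates. This solution is adapted, and $Y=X+\tilde Y$ solves \eqref{SPDE}. For fixed $K$ the field $b$ is bounded in every H\"older space. So Lemma \ref{regularity} applies, with (A2) verified as in the proof of Theorem \ref{lower} below. It shows that $\PP_{\theta,b}\in\mathcal T_s$.

Let $K_1=O(K)$ exceed the sum of $K$ and the degree of $b$. Put
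\[
x_n(t)=\|\nabla P_{nK_1}X_t\|_{L^2},\qquad u_n(t)=\|\nabla P_{nK_1}\tilde Y_t\|_{L^2}.
\]
Duhamel's formula gives $u_n(t)\le nK_1\mathsf b\int_0^t(x_{n+1}+u_{n+1})$. The $n$-fold integration operator has norm at most $T^n/n!$ on $L^2(0,T)$. Also $TK_1\mathsf b\le CK^{1-s}$, and $u_n$ grows at most polynomially in $n$. Iterating, we get
\[
\|u_1\|_{L^2(0,T)}\le\sum_{n\ge1}(TK_1\mathsf b)^n\,\|x_{n+1}\|_{L^2(0,T)}.
\]
Since $\max(1-\rho,0)=s^*-\gamma$, we have $\E x_n(t)^2\le C(nK)^{2(s^*-\gamma+\eps')}$. It follows that
\[
K^\gamma[\![P_K(b\cdot\nabla\tilde Y)]\!]\le ChK^{2\eps'+1-s}=o(h),\qquad K^\gamma[\![P_K(b\cdot\nabla Y)]\!]\le ChK^{2\eps'}.
\]
Young's convolution inequality in time, applied to each mode, gives $[\![AP_K\tilde Y]\!]\le\theta^{-1}[\![P_K(b\cdot\nabla Y)]\!]$. Hence
\[
\delta[\![\Lambda^\gamma AP_K\tilde Y]\!]\le Ch^2K^{2\eps'-\nu}=o(h).
\]

\emph{Step 3: comparison of the laws.}
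Put $e=\Lambda^\gamma P_K(\delta AY-b\cdot\nabla Y)$. By \eqref{approx} and Step 2, $[\![e]\!]\le\eta h+o(h)$. On the other hand,
\[
dP_KY=-(\theta+\delta)AP_KY\,dt+\Lambda^{-\gamma}(e\,dt+P_KdW).
\]
So $P_KY$ is the image of $P_KW+\int_0^\cdot e\,dt$ under the solution map of the linear model with parameter $\theta+\delta$. We conclude by \eqref{pinsker}.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

\emph{The upper bound in (i).} We check (A1)--(A3) with $c_j=0$, $\kappa=s-s^*$ and $f=b\cdot\nabla Y-\sum_ib^i\prec\partial_iY$. Since $s>s_0$ and $\gamma\ge0$, we can fix $r_0\in(1-s,\rho)$. For $r\in[r_0,\rho)$ put $r'=\gamma+\kappa-(\rho-r)-s$. Then
\[
r'=\gamma-s^*-(\rho-r)<0,\qquad r'=s_0-s^*+r-1\le r-1 .
\]
So \eqref{para} gives $\|f\|_{s+r'}\le C\|b\|_s\|Y\|_r$, which is (A2). Theorem \ref{main} and Lemma \ref{information} yield
\[
\mathcal B_K(\hat\theta_K,\hat I_K)\le CK^{-(s-s^*)+C_0\eps}
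\]
for small $c_*$ and every $\eps\in(0,1)$.

\emph{The lower bound in (i).} Apply Lemma \ref{mimic} with $h=K^{s^*-s-2\eps'}$. Let $\mathcal B$ be the value of $\mathcal B_K(\tilde\theta,\tilde I)$, computed with the Kolmogorov distance. Then $\PP_{\theta,b}(\tilde\theta<\theta)\ge\frac12-\mathcal B$, and so
\[
\PP_{\theta+\delta,0}(\tilde\theta<\theta)\ge\tfrac12-\mathcal B-\eta h .
\]
If $\tilde\theta<\theta$ and $\tilde I\ge c_*\psi_K^{\theta+\delta}$, then $\sqrt{\tilde I}\,(\theta+\delta-\tilde\theta)>h\sqrt{c_*/2}$ for large $K$. Hence the same probability is at most $\PP(Z>h\sqrt{c_*/2})+2\mathcal B$. Therefore
\[
3\mathcal B\ge\PP\big(0<Z\le h\sqrt{c_*/2}\big)-\eta h .
\]
For $\eta$ small in terms of $c_*$, this gives $\mathcal B\ge ch$. Since $\eps'$ is arbitrarily small, (i) follows.

\emph{Proof of (ii).} Apply Lemma \ref{mimic} with $h=h_0=3M$ and $2\eps'<s^*-s$. For large $K$ the events
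\[
\big\{|\tilde\theta-\theta|<M(\psi_K^\theta)^{-1/2}\big\}\quad\text{and}\quad\big\{|\tilde\theta-\theta-\delta|<M(\psi_K^{\theta+\delta})^{-1/2}\big\}
\]
are disjoint. So under one of the two models the error probability is at least $(1-3M\eta)/2$. Since $\eta$ is arbitrary, the proof is complete. \qed

\section{Appendix}

\begin{lemma}\label{lagrange}
Assume (A1). Let $m$ be admissible, let $\lambda\ge1$, and put $\mathsf m_\tau=m(D/\lambda)e^{-\theta\tau A}$. For $0\le t_1\le t\le T$,
\begin{equation}\label{lagr}
\begin{aligned}
(\mathsf m_0Y_t)\circ\Phi_t={}&(\mathsf m_{t-t_1}Y_{t_1})\circ\Phi_{t_1}+\int_{t_1}^t(\mathsf m_{t-u}\Lambda^{-\gamma}dW_u)\circ\Phi_u\\
&+\int_{t_1}^t\mathcal R_{t-u,u}\circ\Phi_u\,du,
\end{aligned}
\end{equation}
where $\mathcal R_{\tau,u}=b_u\cdot\nabla\mathsf m_\tau Y_u-\mathsf m_\tau F_u$. Moreover, for $1\le p\le\infty$,
\begin{equation}\label{comm}
\|\mathcal R_{\tau,u}\|_{L^p}\le Ce^{-c\tau\lambda^{2\alpha}}\sum_{2^i\asymp\lambda}\big(\|\Delta_iY_u\|_{L^p}+\|\Delta_if_u\|_{L^p}\big).
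\end{equation}
\end{lemma}

\begin{proof}
For fixed $x$, the process $\Phi_u(x)$ is adapted and absolutely continuous. Apply the product rule to
\[
u\mapsto m(k/\lambda)\,e^{-\theta(t-u)|k|^{2\alpha}}\,y_k(u)\,e^{\ii k\cdot\Phi_u(x)}
\]
and sum over the finitely many relevant $k$. This gives \eqref{lagr}.

Each derivative of $m(\xi)\exp(-\theta\tau\lambda^{2\alpha}|\xi|^{2\alpha})$ is bounded by $Ce^{-c\tau\lambda^{2\alpha}}$. So $\mathsf m_\tau$ is the convolution over $\R^d$ with a kernel $\mathsf k$ such that
\[
\int(1+\lambda|z|)\,|\mathsf k(z)|\,dz\le Ce^{-c\tau\lambda^{2\alpha}}.
\]
By the location of the frequencies, only blocks with $2^i\asymp\lambda$ contribute to $\mathcal R$. The part of $\mathcal R(y)$ which contains $b$ is
\[
\sum_{2^i\asymp\lambda}\int\mathsf k(z)\,\big(b(y)-S_{i-1}b(y-z)\big)\cdot\nabla\Delta_iY(y-z)\,dz .
\]
Since $b$ is bounded and Lipschitz, the difference in brackets is at most $C(2^{-i}+|z|)$. The inequalities of Minkowski and Bernstein give the required bound. For the other terms it is enough to note that the $c_j$ are bounded and that the $a_j$ have degree at most $0$.
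\end{proof}

\begin{lemma}\label{regularity}
Assume (A1). For every $r<\rho$ there is a random variable $\mathcal G_r$, with all moments bounded, such that
\begin{equation}\label{gain}
\|Y_t\|_r\le\mathcal G_r+C\int_0^t(t-u)^{-1/2}\|f_u\|_{r-\alpha_+}\,du,\qquad t\le T .
\end{equation}
If (A2) also holds, then $\sup_t\|Y_t\|_r$ for $r<\rho$, and $\sup_t\|f_t\|_\gamma$, have all moments bounded. In that case
\begin{equation}\label{sharp}
\E\|\Delta_jY_t\|_{L^4}^4\le C2^{-4j\rho}.
\end{equation}
\end{lemma}

\begin{proof}
For $j\ge0$ apply \eqref{lagr} with $\mathsf m_0=\Delta_j$ and $t_1=0$. Denote the stochastic integral by $\mathcal N_j(t,x)$. For fixed $x$, L\'evy's theorem shows that the processes $\int_0^\cdot e^{\ii k\cdot\Phi_u(x)}dw_k$ have the same joint law as the $w_k$. So the process $\mathcal N_j(\cdot,x)$ has the law of $\Delta_jX_\cdot(0)$.

Since $\Phi_t$ is Lipschitz and onto, Bernstein's inequality provides a deterministic grid $\mathbb G_j$ of $C2^{jd}$ points such that
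\[
\|\Delta_jY_t\|_{L^\infty}\le2\max_{x\in\mathbb G_j}|\Delta_jY_t(\Phi_t(x))| .
\]
Let $r<r'<\rho$. By \eqref{regX}, for large $p$,
\[
\E\sup_j\max_{x\in\mathbb G_j}\sup_t|2^{jr}\mathcal N_j(t,x)|^p\le C\sum_j2^{jd-jp(r'-r)}<\infty .
\]
Together with \eqref{comm}, this gives an integer $n_0$ and a variable $\mathcal G$ with all moments bounded such that
\[
\|\Delta_jY_t\|_{L^\infty}\le2^{-jr}\mathcal G+C\int_0^te^{-c(t-u)2^{2\alpha j}}\sum_{|i-j|\le n_0}\big(\|\Delta_iY_u\|_{L^\infty}+\|\Delta_if_u\|_{L^\infty}\big)\,du .
\]
For $j=-1$ the same inequality follows directly from the equations of the finitely many modes involved.

Multiply by the weights $\min(2^{jr},M2^{jr_0})$ and take the supremum over $j$. This supremum is bounded in time by (A1), and neighbouring weights are comparable uniformly in $M$. For the term in $f$ use $2^{j\alpha_+}e^{-c\tau2^{2\alpha j}}\le C\tau^{-1/2}$. Apply Gronwall's lemma and let $M\to\infty$. This proves \eqref{gain}.

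Now assume (A2), and note that $\gamma+\kappa-(\rho-r)>r+d/2-\alpha_+$. If the paths of $Y$ are bounded in $\CC^r$ with $r\ge r_0$, then \eqref{gain} shows that they are bounded in $\CC^{r'}$ for all $r'<\rho$ with $r'\le r+d/2$. After finitely many steps they are bounded in every $\CC^r$ with $r<\rho$. For $r\in[r_0,\rho)$, inserting (A2) in \eqref{gain} and using the singular Gronwall lemma gives $\sup_t\|Y_t\|_r\le C(1+\mathcal G_r)$. Taking $r>\rho-\kappa$ in (A2) gives the bound on $f$.

Finally, put $\mathsf a_j(t)=(\E\|\Delta_jY_t\|_{L^4}^4)^{1/4}$. Composition with $\Phi_u$ changes $L^4$ norms by a bounded factor. The variable $\mathcal N_j(t,x)$ is Gaussian with variance at most $C2^{-2j\rho}$. The term in $f$ contributes at most $C2^{-j(\gamma+2\alpha_+)}\le C2^{-j\rho}$. So \eqref{lagr} and \eqref{comm} give
\[
\mathsf a_j(t)\le C2^{-j\rho}+C\int_0^t\sum_{|i-j|\le n_0}\mathsf a_i(u)\,du .
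\]
For $j=-1$ this follows from the moment bounds already proved. Gronwall's lemma with the weights $\min(2^{j\rho},M2^{jr_0})$ and the limit $M\to\infty$ give \eqref{sharp}.
\end{proof}

\end{document}
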